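# The Price of Anonymity in Voting on Local CUSUMs: A $\log^* N$ Law for Heterogeneous Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous and weighted voting on local CUSUM statistics are compared under Lorden's criterion, for $N$ independent Gaussian mean-shift sensors whose largest Kullback–Leibler divergence (KLD) is fixed. We determine the best delay of each family up to a constant factor, uniformly over the network and the false alarm constraint. Weights proportional to the KLDs, applied after weak sensors are silenced, are optimal up to a constant factor among all monotone memoryless fusions of the local CUSUMs. The worst-case ratio of the best anonymous delay to the best weighted delay is shown to be $(1+o(1))\log^* N$, where $\log^*$ is the iterated logarithm. With $r+1$ anonymous symbols, for any fixed $r$, it is $(1+o(1))(\log^* N)/r$. The lower bound on this ratio holds for arbitrary local rules and every memoryless anonymous fusion rule.

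## I. Introduction

In quickest change detection, an observer must react to a change in distribution while keeping false alarms rare. When all data are available in one place, Page's cumulative sum (CUSUM) test [1] is optimal under Lorden's criterion [2], [3].

When each sensor may send only one bit at a time, a standard design lets it vote according to its own CUSUM statistic. Mei [4] proved that waiting for a unanimous vote is first order optimal. Banerjee and Fellouris [5] gave a second order analysis of voting and one-shot rules.

If the sensors differ in quality, it may matter who cast each vote. Chen and Wang [6] found the error exponent of anonymous hypothesis testing for given message distributions. Sun *et al.* [7] treated change detection from unlabeled raw observations. Li and Huang [8] studied heterogeneous distributed quickest change detection (HetDQCD) with 1-bit feedback. They analyzed anonymous voting, proposed weights proportional to the KLDs as a heuristic, and observed a price of anonymity in simulations. Optimal weights and multi-bit messages were left open. Their sequel [9] bounds the second order delay of weighted voting and asks for a heterogeneity metric that captures the loss due to anonymity.

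The analyses in [8], [9] fix the network and let the false alarm constraint $\gamma$ grow. In that limit the unanimous vote, which is anonymous, matches the centralized delay to first order, so the ratio of the best delays tends to one. We therefore ask: *1) What delay can each kind of voting achieve for a given network and a given $\gamma$? 2) How large can the ratio be, and can better local rules or more bits keep it bounded?*

We answer both questions for Gaussian mean shifts with the largest KLD fixed. For the first, we give two explicit formulas that are accurate up to constant factors. Their ratio is a heterogeneity metric of the kind sought in [9]. For the second, we construct networks with $L$ types on which every memoryless anonymous 1-bit rule is almost $L$ times slower than weighted voting. Together with a matching upper bound, this shows that the worst-case price is asymptotic to $\log^* N$. No fixed number of bits keeps it bounded.

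Section II gives the model and the families of rules. Section III presents our voting designs, Section IV states and discusses the main results, and Section V concludes. The longer proofs are in the Appendix.

## II. Background

### A. Problem formulation

Sensor $k\in[N]$ observes $X_t^k\sim N(0,1)$ for $t\le\nu$ and $X_t^k\sim N(\mu_k,1)$ for $t>\nu$, where $\mu_k>0$. All observations are independent. The KLD of sensor $k$ is $\mathcal I_k=\mu_k^2/2$. Sensors with the same KLD form a type, and $L$ is the number of types.

Throughout, $\max_k\mathcal I_k=\mathcal I_*$ is a fixed positive number. The other KLDs may be arbitrarily small. For a set $\mathcal S$ of sensors, $\mathcal I(\mathcal S)$, $\mathcal I_{\min}(\mathcal S)$ and $\mathcal I_{\max}(\mathcal S)$ denote the sum, minimum and maximum of its KLDs.

Let $P_\nu$ be the law with change time $\nu$, and let $\mathcal F_t$ be generated by the observations up to time $t$. A stopping time $\rho\ge1$ has average run length $\mathrm{ARL}(\rho)=E_\infty[\rho]$ and worst-case expected detection delay

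$$\mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].\tag{1}$$

We require $\mathrm{ARL}(\rho)\ge\gamma$, where $\gamma\ge3$.

Logarithms are natural. Put $\omega_0=1$, $\omega_{j+1}=e^{\omega_j}$ and $\log^*x=\min\{j:\omega_j\ge x\}$. The letter $C$ denotes constants that depend only on $\mathcal I_*$ and on the parameters $r$ and $\epsilon$ below. They never depend on $N$, $\gamma$ or the other KLDs. We write $a\asymp b$ for $b/C\le a\le Cb$.

### B. Local CUSUM

Sensor $k$ computes

$$W_t^k=(W_{t-1}^k+\mu_kX_t^k-\mathcal I_k)^+,\qquad W_0^k=0.$$

This is the positive part of the statistic in [8], and it produces the same votes. Write $\mathbf W_t=(W_t^k)_{k\in[N]}$.

Given thresholds $h_k\in[0,\infty]$, the set of voters at time $t$ is $V_t=\{k:W_t^k>h_k\}$. As in [8], thresholds may differ between sensors in the anonymous setting too. A sensor with $h_k=\infty$ is *silenced*.

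### C. Fusion rules

- **Weighted voting** [8]: stop when $\sum_{k\in V_t}\alpha_k\ge M$, for given weights $\alpha_k\in[0,1]$.
- **Anonymous voting with $r+1$ symbols:** sensor $k$ sends a fixed symbol $a_k\in[r]$ when it votes, and $0$ otherwise. Stop when each $a\in[r]$ is received at least $M_a$ times in the current slot. For $r=1$ this is the anonymous $M$ voting rule of [8].
- **Monotone rules:** stop when $\mathbf W_t\in\mathcal U$, where $\mathcal U$ is a fixed Borel set that is closed under increasing any coordinate. This family has no bandwidth limit. It contains the two families above, the syndrome-based rules of [9], and the sum of local CUSUMs [10].

Let $D_{\rm w}$, $D_r$ and $D_{\rm mon}$ be the infima of the EDD over these three families, subject to $\mathrm{ARL}\ge\gamma$.

One of our lower bounds covers a much larger anonymous family.

- **Memoryless anonymous rules with $r+1$ symbols:** at time $t$, sensor $k$ sends an arbitrary measurable function of $(k,t,X_1^k,\dots,X_t^k)$ with values in $\{0,\dots,r\}$. Stop when the histogram of the current messages lies in a prescribed set, which may depend on $t$.

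## III. Proposed Voting Designs

Fix $\epsilon\in(0,1/8]$, a nonempty set $\mathcal S$ of sensors, and a positive integer $m$. Silence the sensors outside $\mathcal S$ and set

$$h_k=(1-\epsilon)m\mathcal I_k,\qquad k\in\mathcal S.\tag{2}$$

- **Weighted design:** use the weights $\alpha_k=\mathcal I_k/\mathcal I_*$ of [8], with $M=(1-\epsilon)\mathcal I(\mathcal S)/\mathcal I_*$.
- **Anonymous design:** partition $\mathcal S$ into at most $r$ nonempty sets $\mathcal S_a$. Give symbol $a$ to the sensors in $\mathcal S_a$, and set $M_a=\lceil|\mathcal S_a|-\epsilon\,\mathcal I(\mathcal S_a)/\mathcal I_{\max}(\mathcal S_a)\rceil$. Unused symbols have $M_a=0$.

The time that a set of sensors needs in order to share one symbol is governed by

$$\tau(\mathcal S)=\frac{1+\log\big(\mathcal I_{\max}(\mathcal S)/\mathcal I_{\min}(\mathcal S)\big)}{\mathcal I_{\min}(\mathcal S)}.\tag{3}$$

**Proposition 1.** *Let $A=4\epsilon^{-2}\log(r/\epsilon^2)$, and suppose that*

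$$(1-3\epsilon)\,m\,\mathcal I(\mathcal S)\ge\log(2\gamma).\tag{4}$$

*For the weighted design, assume $m\ge A/\mathcal I_{\min}(\mathcal S)$. For the anonymous design, assume $m\ge A\tau(\mathcal S_a)$ for every $a$ in use. In either case, $\mathrm{ARL}\ge\gamma$ and $\mathrm{EDD}\le m/(1-\epsilon)$.*

The proof is in Appendix A.

## IV. Analysis of the Price of Anonymity

All results in this section concern the Gaussian model of Section II with $\mathcal I_*$ fixed.

### A. Analysis for every network

Define

$$\Lambda_{\rm w}=\min_{\mathcal S\ne\emptyset}\left\{\frac1{\mathcal I_{\min}(\mathcal S)}+\frac{\log\gamma}{\mathcal I(\mathcal S)}\right\},\qquad
\Lambda_{\rm a}=\min_{\mathcal S\ne\emptyset}\left\{\tau(\mathcal S)+\frac{\log\gamma}{\mathcal I(\mathcal S)}\right\}.\tag{5}$$

Adding to $\mathcal S$ a sensor whose KLD lies within the range of $\mathcal S$ lowers both expressions. So only the $O(L^2)$ runs of consecutive types need to be examined.

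**Theorem 2.** *Fix $r\ge1$. For every network and every $\gamma\ge3$,*

$$D_{\rm w}\asymp D_{\rm mon}\asymp\Lambda_{\rm w},\qquad D_r\asymp\Lambda_{\rm a}.$$

*The designs of Section III attain these orders.*

The proof is in Appendix B. It follows that the price of anonymity $D_1/D_{\rm w}$ of any given network is $\Lambda_{\rm a}/\Lambda_{\rm w}$, up to a constant factor. The theorem also limits the number of sensors that a monotone rule can exploit.

**Corollary 3.** *Let $\mathcal T$ consist of the $\min\{N,\lceil\log\gamma\rceil\}$ sensors with the largest KLDs. Then $D_{\rm w}\asymp D_{\rm mon}\asymp(\log\gamma)/\mathcal I(\mathcal T)$.*

*Proof.* Put $d=(\log\gamma)/\mathcal I(\mathcal T)$. If $\mathcal S\subseteq\mathcal T$, then $(\log\gamma)/\mathcal I(\mathcal S)\ge d$. Otherwise $|\mathcal T|\ge\log\gamma$ and $1/\mathcal I_{\min}(\mathcal S)\ge|\mathcal T|/\mathcal I(\mathcal T)\ge d$. Hence $\Lambda_{\rm w}\ge d$.

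Since $|\mathcal T|\le2\log\gamma$, the sensors of $\mathcal T$ with $\mathcal I_k<1/(4d)$ carry at most half of $\mathcal I(\mathcal T)$. Removing them gives $\Lambda_{\rm w}\le4d+2d$. ∎

### B. Worst-case analysis

Our extremal network has $L$ types that carry almost equal total information. For a large constant $y_0$, let

$$y_1=y_0L^2,\qquad y_{l+1}=e^{4y_l},\qquad B=y_{L+1},\qquad \log\gamma=(1+y_1^{-1/4})\,rB.\tag{6}$$

Type $l\in[L]$ consists of $N_l=\lfloor B/y_l\rfloor$ sensors, each with KLD $\mathcal I_*y_l/y_L$. Let $T_{\rm c}=(\log\gamma)/\mathcal I([N])$ be the usual centralized benchmark.

**Theorem 4.** *Fix $r\ge1$ and $\epsilon>0$, and let $y_0$ be large enough in terms of $r$, $\epsilon$ and $\mathcal I_*$. For every $L\ge1$, the network (6) satisfies $\log^*N\le L+\log^*L+C$, and the following hold.*

1. *A weighted voting rule with weights and thresholds proportional to the KLDs has $\mathrm{ARL}\ge\gamma$ and $\mathrm{EDD}\le(1+\epsilon)T_{\rm c}$.*
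2. *Every memoryless anonymous rule with $r+1$ symbols and $\mathrm{ARL}\ge\gamma$ has $\mathrm{EDD}\ge(1-\epsilon)(L/r)\,T_{\rm c}$.*

The proof is in Appendix C. The next theorem shows that these networks are asymptotically the worst possible.

**Theorem 5.** *Fix $r\ge1$ and $\epsilon>0$. For every network and every $\gamma\ge3$,*

$$D_r\le\left((1+\epsilon)\frac{\min\{L,\log^*N\}}{r}+C\right)D_{\rm mon}.\tag{7}$$

*Moreover, let $\Pi_r(N)$ be the supremum of $D_r/D_{\rm w}$ over all $\gamma\ge3$ and all networks with at most $N$ sensors. Then, as $N\to\infty$,*

$$\Pi_r(N)=(1+o(1))\,\frac{\log^*N}{r}.\tag{8}$$

The proof is in Appendix D.

### C. Discussions

The iterated logarithm has a simple explanation. A sensor that has collected $x$ nats fails to vote with probability $e^{-\Theta(x)}$, and the quota must tolerate these failures. An anonymous fusion center must also allow for the possibility that every missing vote belongs to a strongest sensor. This is affordable only while the strongest sensors hold at most $e^{O(x)}$ nats each. One symbol therefore serves a range of the form $[x,e^{\Theta(x)}]$, and about $\log^*N$ such ranges cover all the sensors that matter.

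Theorem 4 rules out several ways of improving the anonymous rules in [8].

- It covers every $b$-bit quantizer, with $r=2^b-1$.
- It covers the $M$-th alarm rule, since a sensor may keep repeating its first alarm.
- It covers a fusion center that remembers the last $w$ histograms, with $r=2^{bw}-1$, since each sensor could resend its last $w$ messages.

The results also have limits. The benchmark in Theorems 2 and 5 consists of monotone rules on local CUSUMs, and other local statistics may do better. Fusion centers with unrestricted memory, such as those in [7], [11], are not covered. The constants are not optimized, and the networks (6) are far too large to simulate.

## V. Conclusions

For Gaussian HetDQCD with the largest KLD fixed, we determined the best delays of weighted and anonymous voting up to constant factors. The weights proposed in [8], combined with sensor selection, are order optimal among monotone rules. The worst-case price of anonymity with $r+1$ symbols is asymptotic to $(\log^*N)/r$. Sharp constants for individual networks and extensions to other distributions remain to be found.

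## Appendix

We use three standard facts. First, under $P_0$ or $P_\infty$, $W_t^k$ has the law of the maximum of the log-likelihood random walk over times $0,\dots,t$. In particular,

$$P_\infty(W_t^k>h)\le e^{-h}.\tag{9}$$

Second, resetting the CUSUMs to zero can only decrease their later values. Resetting every $n$ steps shows that a monotone rule satisfies

$$\mathrm{EDD}\le\frac n{P_0(\mathbf W_n\in\mathcal U)},\qquad \mathrm{ARL}\le\frac n{P_\infty(\mathbf W_n\in\mathcal U)}.\tag{10}$$

Third, let $P$ and $Q$ be Gaussian laws with identity covariance and KLD at most $x$. Then $E_P[(dQ/dP)^p]\le e^{p(p-1)x}$ for $p\ge1$. By Hölder's inequality, for every event $\mathcal A$ and every $\theta\in(0,1)$,

$$Q(\mathcal A)\le P(\mathcal A)^\theta e^{\theta x/(1-\theta)},\qquad P(\mathcal A)\le Q(\mathcal A)^\theta e^{\theta x/(1-\theta)}.\tag{11}$$

These inequalities pass to any function of the observations.

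Below, $q=r+1$ and $\ell=\log\gamma$.

### A. Proof of Proposition 1

Both designs can stop only when $\mathcal I(V_t)\ge(1-\epsilon)\mathcal I(\mathcal S)$. In both, $m\mathcal I_k\ge A\ge1/\epsilon$ on $\mathcal S$, so $|\mathcal S|\le\epsilon m\mathcal I(\mathcal S)$. As in [8], we apply (9) with a union bound over sets of voters. By (4), the stopping condition holds at any given time with $P_\infty$-probability at most

$$2^{|\mathcal S|}e^{-(1-\epsilon)^2m\mathcal I(\mathcal S)}\le e^{-(1-3\epsilon)m\mathcal I(\mathcal S)}\le\frac1{2\gamma}.$$

Hence $\mathrm{ARL}\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

Under $P_0$, $W_m^k$ is at least the log-likelihood ratio of the first $m$ samples, whose law is $N(m\mathcal I_k,2m\mathcal I_k)$. Thus $P_0(k\notin V_m)\le e^{-\epsilon^2m\mathcal I_k/4}$ for $k\in\mathcal S$. By Markov's inequality, the weighted quota is missed at time $m$ with probability at most $\epsilon^{-1}e^{-\epsilon^2A/4}\le\epsilon$.

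Likewise, since $|\mathcal S_a|\le\mathcal I(\mathcal S_a)/\mathcal I_{\min}(\mathcal S_a)$, the quota $M_a$ is missed with probability at most

$$\frac{\mathcal I_{\max}(\mathcal S_a)}{\epsilon\,\mathcal I_{\min}(\mathcal S_a)}\,e^{-\epsilon^2m\mathcal I_{\min}(\mathcal S_a)/4}\le\frac\epsilon r.$$

In either design, (10) now gives $\mathrm{EDD}\le m/(1-\epsilon)$. ∎

### B. Proof of Theorem 2

The lower bounds rest on three lemmas, which are proved in Appendices E–G. The first shows that a monotone rule gains almost nothing from weak sensors, however many there are.

**Lemma 6.** *Consider a monotone rule with $\mathrm{ARL}\ge\gamma$ and $m=\lceil\mathrm{EDD}\rceil<\infty$. Let $\mathcal S=\{k:m\mathcal I_k>1/800\}$. Let $P_{\mathcal S}$ be the law under which the sensors in $\mathcal S$ never change and all others change at time $0$. Then for some $s\in[m]$,*

$$P_0(\mathbf W_s\in\mathcal U)\ge\frac1{2m^2},\qquad P_{\mathcal S}(\mathbf W_s\in\mathcal U)\le\frac{400m}\gamma.\tag{12}$$

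The other two lemmas concern a single round of messages. Let $P_k$ and $Q_k$ be laws on $\{0,\dots,r\}$. For a set $\mathcal B$ of $n$ sensors, a message vector $u$ and a score $\lambda\in\mathbb R^q$, define

$$F_{\mathcal B}(\lambda,u)=\sum_{k\in\mathcal B}\Big(\lambda(u_k)-\log\sum_aP_k(a)e^{\lambda(a)}\Big).$$

The *gaps* $g_1,\dots,g_r\ge0$ of $\lambda$ are the differences between its consecutive values in sorted order.

**Lemma 7.** *Under $\prod_{k\in\mathcal B}P_k$, the set of rearrangements of $u$ has probability at least $(n+1)^{-q}\exp(-\sup_\lambda F_{\mathcal B}(\lambda,u))$.*

**Lemma 8.** *Suppose that each pair $(P_k,Q_k)$, $k\in\mathcal B$, satisfies (11) with $x=x_k\le b$. Let $U_k\sim Q_k$ be independent. Fix $\theta\in(0,1)$ and $z>0$, and put*

$$X=\sum_{k\in\mathcal B}x_k,\qquad G=16q^3e^{3b},\qquad \mathcal E=\frac{n\log(16q)+z}\theta.$$

*With probability at least $1-2^{q^2}e^{-z}$, both of the following hold for all $\lambda$:*

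$$F_{\mathcal B}(\lambda,U)\le\frac X{1-\theta}+\mathcal E,\tag{13}$$

$$F_{\mathcal B}(\lambda,U)\le\sum_{i:\,g_i<G}\min\Big\{\frac X{1-\theta},\,ng_i\Big\}+\mathcal E+zG.\tag{14}$$

*Upper bounds.* Let $\Lambda$ be either quantity in (5). Apply Proposition 1 with $\epsilon=1/8$, a minimizing set $\mathcal S$, and $m=\lceil(A+4)\Lambda\rceil$, using one nonzero symbol in the anonymous case. Since $\Lambda\ge1/\mathcal I_*$, we get $D_{\rm mon}\le D_{\rm w}\le C\Lambda_{\rm w}$ and $D_r\le C\Lambda_{\rm a}$.

*Two reductions.* Taking $\mathcal S$ to be one strongest sensor gives $\Lambda_{\rm w}\le\Lambda_{\rm a}\le C\ell$. For the lower bounds, it therefore suffices to treat rules with $m=\lceil\mathrm{EDD}\rceil\le C\ell$. Because every delay is at least $1$, we may also assume that $\gamma$ exceeds any given constant. Take $\mathcal S$ and $s$ from Lemma 6.

*Lower bound for monotone rules.* Up to time $s$, the KLD between $P_0$ and $P_{\mathcal S}$ is at most $m\mathcal I(\mathcal S)$. So (11) and (12) give

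$$\ell\le\frac{m\mathcal I(\mathcal S)}{1-\theta}+\frac{\log(2m^2)}\theta+\log(400m).$$

Fix $\epsilon\in(0,1/8]$ and take $\theta=\epsilon/2$. Since $m\le C\ell$, for large $\gamma$ we obtain

$$m\,\mathcal I(\mathcal S)\ge(1-\epsilon)\log(2\gamma).\tag{15}$$

In particular, $\mathcal S$ is nonempty and $\Lambda_{\rm w}\le800m+2m\le C\cdot\mathrm{EDD}$.

*Lower bound for anonymous voting.* For $k\in\mathcal S$, let $P_k$ and $Q_k$ be the laws of its message at time $s$ under $P_\infty$ and $P_0$. They satisfy (11) with $x_k=800m\mathcal I_k\in(1,C\ell]$. Split $\mathcal S$ into bands

$$\mathcal B_j=\{k\in\mathcal S:\omega_j\le x_k<\omega_{j+1}\}.$$

Let $n_j=|\mathcal B_j|$, $X_j=\sum_{k\in\mathcal B_j}x_k$ and $X_*=\max_jX_j$. Then $n_j\le X_*/\omega_j$. Since $\omega_{j+1}\ge2\omega_j$, also $|\mathcal S|\le2X_*$.

For large $\gamma$, at most $\log\ell$ bands are nonempty. Apply Lemma 8 to each with $b=\omega_{j+1}$, $\theta=1/2$ and $z=4\log\ell$, so that $G_j=16q^3\omega_{j+2}^3$. Call a message vector *good* if (13) and (14) hold for every band. Under $\prod Q_k$, the vectors that are not good have probability at most $1/(4m^2)$, for large $\gamma$.

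Call band $j$ *high* if $\omega_{j+1}>\frac16\log\ell$. If $j_0$ is the first high index, then $\omega_{j_0+3}>\exp(\ell^{1/6})>\max_kx_k$. So at most three high bands are nonempty, and we bound them by (13).

The other bands have $G_j\le16q^3\sqrt\ell$, and we bound them by (14). Fix a gap $g$, and let $j_1$ be the first index with $g<G_{j_1}$. Since $v^3\le6e^v$ for $v\ge0$, we have $g\le96q^3\omega_{j_1+3}$. The total contribution of this gap is therefore at most

$$\sum_{j\ge j_1}\min\{2X_j,n_jg\}\le6X_*+\sum_{j\ge j_1+3}\frac{gX_*}{\omega_j}\le(6+192q^3)X_*.$$

Adding the $r$ gaps, the high bands and the error terms, every good vector $u$ satisfies

$$\sup_\lambda F_{\mathcal S}(\lambda,u)+q\log(|\mathcal S|+1)\le\Gamma,\qquad\text{where }\Gamma=CX_*+C\sqrt\ell\log^2\ell.$$

Now condition on the messages of the sensors outside $\mathcal S$, whose law is the same under $P_0$ and $P_{\mathcal S}$. Given these messages, the vectors from $\mathcal S$ that meet the quotas form a set $\mathcal A$ closed under rearrangement. By (12), with probability at least $1/(4m^2)$ over the conditioning, $\mathcal A$ has $\prod Q_k$-measure greater than $1/(4m^2)$. In that case $\mathcal A$ contains a good vector, and Lemma 7 shows that its $\prod P_k$-measure is at least $e^{-\Gamma}$. Hence

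$$\frac{e^{-\Gamma}}{4m^2}\le P_{\mathcal S}(\mathbf W_s\in\mathcal U)\le\frac{400m}\gamma.$$

For large $\gamma$, this forces $X_*\ge\ell/C$. A band $\mathcal B_j$ with $X_j=X_*$ then satisfies

$$\tau(\mathcal B_j)\le800m\,\frac{1+\omega_j}{\omega_j}\le1600m,\qquad \frac\ell{\mathcal I(\mathcal B_j)}=\frac{800m\ell}{X_*}\le Cm.$$

Thus $\Lambda_{\rm a}\le C\cdot\mathrm{EDD}$. ∎

### C. Proof of Theorem 4

All asymptotic notation here refers to $y_0\to\infty$ and is uniform in $L$. Put $T=y_L/\mathcal I_*$, so that type $l$ has KLD $y_l/T$. Then $T\,\mathcal I([N])=(1-o(1))LB$, and

$$T_{\rm c}=(1+o(1))\,rT/L.\tag{16}$$

We have $N\le2B/y_1\le y_{L+1}$ and $5y_{l+1}\le e^{5y_l}$. Hence $\log^*N\le L+\log^*(5y_1)\le L+\log^*L+C$.

*Part 1.* By (16), $T_{\rm c}\,\mathcal I_{\min}([N])=(1+o(1))ry_1/L\to\infty$, and so $T_{\rm c}\to\infty$. Apply the weighted design with $\mathcal S=[N]$, a small parameter $\epsilon'$, and the least $m$ satisfying (4). For large $y_0$, Proposition 1 applies and gives

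$$\mathrm{EDD}\le\frac{(1+o(1))\,T_{\rm c}}{(1-\epsilon')(1-3\epsilon')}.$$

*Part 2.* Let $m=\lfloor T\rfloor$. By (16), it suffices to derive a contradiction from $\mathrm{EDD}(\rho)\le m-1$.

We choose a change time as in Lai [12]. There is a $\nu$ with $P_\infty(\rho>\nu)>0$ and $P_\infty(\rho\le\nu+m\mid\rho>\nu)\le2m/\gamma$. Otherwise $P_\infty(\rho>jm)\le(1-2m/\gamma)^j$ for all $j$, which would give $\mathrm{ARL}\le\gamma/2$.

The laws $P_\nu$ and $P_\infty$ agree on $\mathcal F_\nu$. So we can fix a history up to time $\nu$ on which $\rho>\nu$ and

$$P_\infty(\rho\le\nu+m\mid\mathcal F_\nu)\le2m/\gamma,\qquad E_\nu[\rho-\nu\mid\mathcal F_\nu]\le m-1.$$

By Markov's inequality, some $s\in[m]$ has $P_\nu(\rho=\nu+s\mid\mathcal F_\nu)\ge m^{-2}$ on this history.

Given the history, the messages at time $\nu+s$ are independent. Let $P_k$ and $Q_k$ be their laws under $P_\infty$ and $P_\nu$. For type $l$, these satisfy (11) with $x=y_l$. The set $\mathcal A$ of message vectors that meet the stopping condition at this time is closed under rearrangement, and

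$$\Big(\prod_kQ_k\Big)(\mathcal A)\ge m^{-2},\qquad\Big(\prod_kP_k\Big)(\mathcal A)\le\frac{2m}\gamma.\tag{17}$$

Apply Lemma 8 to each type with $b=y_l$, $\theta=y_1^{-1/2}$ and $z=y_L$. Here $X\le B$ and $G_l=16q^3e^{3y_l}$. Since $L2^{q^2}e^{-y_L}<m^{-2}$, some $u\in\mathcal A$ satisfies (14) for every type.

Fix a gap $g$. It contributes nothing unless $g<G_l$ for some $l$. If $l_1$ is the first such type, its total contribution is at most

$$\frac B{1-\theta}+\sum_{l>l_1}\frac{BG_{l_1}}{y_l}\le\frac B{1-\theta}+32q^3Be^{-y_1}.$$

Thus one gap accounts for essentially one type. The error terms in (14) sum to at most

$$\sqrt{y_1}\,\big(N\log(16q)+Ly_L\big)+Ly_LG_L=O(B/\sqrt{y_1}),$$

because $N\le2B/y_1$ and $B=e^{4y_L}$. Therefore $\sup_\lambda F_{[N]}(\lambda,u)\le rB+O(B/\sqrt{y_1})$.

Lemma 7 and (17) now give $\log\gamma\le rB+O(B/\sqrt{y_1})$. For large $y_0$, this contradicts (6). ∎

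### D. Proof of Theorem 5

We may assume $\epsilon\le1/8$. As in Appendix B, it suffices to treat large $\gamma$ and a monotone rule with delay $D$ and $m=\lceil D\rceil\le C\ell$. The set $\mathcal S$ of Lemma 6 then satisfies (15), so it contains a strongest sensor.

Remove from $\mathcal S$ the sensors with $\mathcal I_k<\epsilon\mathcal I_*/N$. This loses at most a fraction $\epsilon$ of $\mathcal I(\mathcal S)$. Let $\iota$ be the smallest remaining KLD, and split the remaining sensors into the sets $\{k:\omega_j\le\mathcal I_k/\iota<\omega_{j+1}\}$. Each nonempty set has

$$\tau\le\frac{1+\omega_j}{\omega_j\iota}\le\frac2\iota\le1600m.$$

The number $p$ of nonempty sets is at most $L$ and at most $1+\log^*(\mathcal I_*/\iota)$. Since $\mathcal I_*/\iota\le\min\{N/\epsilon,\,800m\mathcal I_*\}$,

$$p\le\min\{L,\log^*N\}+C,\qquad p\le CD.\tag{18}$$

Give one symbol to each of the $\min\{r,p\}$ sets with the largest total KLD. Together they carry at least $(1-\epsilon)\mathcal I(\mathcal S)/(1+p/r)$. By (15), Proposition 1 applies with $m$ replaced by $Km$, where

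$$K=\left\lceil1600A+\frac{1+p/r}{1-5\epsilon}\right\rceil.$$

Consequently,

$$D_r\le\frac{Km}{1-\epsilon}\le\left(\frac p{(1-6\epsilon)r}+C\right)(D+1).$$

Using (18), rescaling $\epsilon$, and taking the infimum over $D$ proves (7).

Since $D_{\rm mon}\le D_{\rm w}$, (7) gives the upper bound in (8). For the lower bound, apply Theorem 4 with $L=\lfloor(1-\epsilon)\log^*N\rfloor$. For large $N$, that network has fewer than $N$ sensors, and it satisfies $D_r/D_{\rm w}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac Lr$. As $\epsilon$ is arbitrary, (8) follows. ∎

### E. Proof of Lemma 6

Since $E_0[\rho]\le m$, we have $P_0(\rho\le m)\ge1/(m+1)$. Hence the first inequality in (12) holds for some $s\in[m]$.

We show below that whenever $s\mathcal I_k\le1/800$,

$$P_0(W_s^k>h)\le P_\infty(W_{400s}^k>h)\qquad\text{for all }h\ge0.\tag{19}$$

This covers every $k\notin\mathcal S$. For $k\in\mathcal S$, we use that $W_t^k$ is stochastically increasing in $t$ under $P_\infty$. Coupling the sensors independently and applying (10) gives

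$$P_{\mathcal S}(\mathbf W_s\in\mathcal U)\le P_\infty(\mathbf W_{400s}\in\mathcal U)\le400s/\gamma,$$

which is the second inequality in (12).

To prove (19), let $Y_j$ be a standard Gaussian random walk with $Y_0=0$. Put $\delta=\sqrt{\mathcal I_k/2}$, $x=h/(2\delta)$ and $\eta=\delta\sqrt s\le1/40$. Then (19) reads

$$P\Big(\max_{j\le s}(Y_j+\delta j)>x\Big)\le P\Big(\max_{j\le400s}(Y_j-\delta j)>x\Big).\tag{20}$$

*Case $x\ge\sqrt s$.* The left side is at most $P(\max_{j\le s}Y_j>x-\delta s)$. The walk $(Y_{4j})$ has the law of $(2Y_j)$, so the right side is at least $P(\max_{j\le s}Y_j>x/2+2\delta s)$. Since $x\ge6\delta s$, (20) follows.

*Case $0\le x<\sqrt s$.* Let $\sigma=\min\{j:Y_j>x\}$, $p_n=P(\sigma>n)$ and $w=x+1$. A standard normal $\xi$ satisfies $E[\xi-c\mid\xi>c]\le1$ for $c\ge0$, so $E[Y_\sigma\mid\sigma]\le w$. Optional stopping gives

$$E[-Y_n;\sigma>n]=E[Y_\sigma;\sigma\le n]\le w(1-p_n).\tag{21}$$

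It follows that $E[(-Y_n)^+;\sigma>n]\le E[x-Y_n;\sigma>n]\le w$. Both $(-Y_n)^+$ and $\mathbf 1\{\sigma>n\}$ are nonincreasing functions of the independent increments. By Harris's inequality [14] they are nonnegatively correlated, so

$$p_n\le w\sqrt{2\pi/n},\qquad E[\sigma\wedge n]=\sum_{j<n}p_j\le7w\sqrt n.\tag{22}$$

In the other direction, Lévy's inequality $P(\sigma\le s)\le2P(Y_s>x)$ gives $p_s\ge P(|Y_s|\le x)\ge x/(2\sqrt s)$. Sparre Andersen's formula [15, Ch. XII] gives

$$p_s\ge P(Y_1,\dots,Y_s\le0)=\binom{2s}s4^{-s}\ge\frac1{2\sqrt s}.$$

Averaging these two bounds yields $p_s\ge w/(4\sqrt s)$.

We now change measure and use $e^v\ge1+v$ together with (21). For the positive drift,

$$P\Big(\max_{j\le s}(Y_j+\delta j)\le x\Big)=E\big[e^{\delta Y_s-\eta^2/2};\sigma>s\big]\ge\Big(1-\frac{\eta^2}2\Big)p_s-\delta w\ge\frac{0.22\,w}{\sqrt s}.$$

For the negative drift, with $n=400s$, (21) and (22) give

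$$\begin{aligned}
P\Big(\max_{j\le n}(Y_j-\delta j)\le x\Big)&=1-E\big[e^{-\delta Y_\sigma-\delta^2\sigma/2};\sigma\le n\big]\\
&\le p_n+\delta w+\tfrac12\delta^2E[\sigma\wedge n]\\
&\le\Big(\frac{\sqrt{2\pi}}{20}+\eta+70\eta^2\Big)\frac w{\sqrt s}\le\frac{0.2\,w}{\sqrt s}.
\end{aligned}$$

Taking complements proves (20). ∎

### F. Proof of Lemma 7

The lemma is a nonasymptotic dual form of the exponent in [6], and it allows every sensor to have its own law. We derive it from Gurvits's form of the van der Waerden inequality [13]: every nonnegative $n\times n$ matrix $\mathbf K$ satisfies

$$\operatorname{per}\mathbf K\ge\frac{n!}{n^n}\,\inf_{v_1,\dots,v_n>0}\frac{\prod_k\sum_jK_{kj}v_j}{\prod_jv_j}.$$

Take $K_{kj}=P_k(u_j)$, and let $n_a$ be the number of occurrences of $a$ in $u$. The probability in the lemma equals $\operatorname{per}\mathbf K/\prod_an_a!$.

Given $v$, set $e^{\lambda(a)}=\sum_{j:u_j=a}v_j$, letting $\lambda(a)\to-\infty$ when $n_a=0$. The AM–GM inequality gives $\prod_jv_j\le\prod_{a:n_a>0}(e^{\lambda(a)}/n_a)^{n_a}$. So the infimum is at least $\exp(-\sup_\lambda F_{\mathcal B}(\lambda,u))\prod_an_a^{n_a}$, with $0^0=1$. The lemma now follows from the standard type-class bound

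$$\frac{n!}{\prod_an_a!}\prod_a\Big(\frac{n_a}n\Big)^{n_a}\ge(n+1)^{-q}.\qquad∎$$

### G. Proof of Lemma 8

Let $\phi_k$ be the $k$-th term of $F_{\mathcal B}(\lambda,U)$. Put $J_k=-\log P_k(U_k)$, which is almost surely finite by (11). For every $\lambda$ we have $\phi_k\le J_k$. Summing (11) over the symbols gives, for every $\theta\in(0,1)$,

$$E[e^{\theta J_k}]\le q\,e^{\theta x_k/(1-\theta)}.\tag{23}$$

By Markov's inequality, (13) holds for all $\lambda$ except with probability at most $e^{-z}$.

For (14), put $\kappa=qe^b$, so that $G=16\kappa^3$, and let $\vartheta=2/G\le1/4$. Let $d_k$ be a most likely symbol under $P_k$, so $P_k(d_k)\ge1/q$. Using (11) and (23) with exponent $1/2$,

$$Q_k(d_k)\ge\kappa^{-2},\qquad E[e^{J_k/2}]\le\kappa.$$

A score $\lambda$ induces the irreflexive relation $a\succ a'$ defined by $\lambda(a)-\lambda(a')\ge G$. There are at most $2^{q^2-q}$ such relations. Fix one, and let $H_k=\{a:a\succ d_k\}$.

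For any $\lambda$ inducing this relation, write $\Delta=\sum_{i:g_i<G}g_i$. We construct variables $\psi_k$, depending only on $U_k$ and the relation, such that

$$\phi_k\le\psi_k+\Delta+\log q,\qquad E[e^{\vartheta\psi_k}]\le16^{\vartheta}.\tag{24}$$

*Case $P_k(H_k)\ge e^{-G/2}$.* If $U_k=d_k$, then $\phi_k\le-G-\log P_k(H_k)\le-G/2$. Set $\psi_k=-G/2$ when $U_k=d_k$, and $\psi_k=J_k$ otherwise. Then $\phi_k\le\psi_k$, and Jensen's inequality gives

$$E[e^{\vartheta\psi_k}]\le E[e^{\vartheta J_k}]-(1-e^{-1})Q_k(d_k)\le\kappa^{2\vartheta}-\frac1{2\kappa^2}\le1.$$

The last step uses $2\vartheta\log\kappa\le1/(4\kappa^2)$ and $e^v\le1+2v$ on $[0,1]$.

*Case $P_k(H_k)<e^{-G/2}$.* If $U_k\notin H_k$, then $\lambda(U_k)-\lambda(d_k)$ is either nonpositive or a sum of distinct gaps smaller than $G$. Hence

$$\phi_k\le\lambda(U_k)-\lambda(d_k)+\log q\le\Delta+\log q.$$

So $\psi_k=J_k\mathbf 1\{U_k\in H_k\}$ satisfies the first part of (24). By (11) with exponent $1/2$,

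$$E[e^{\psi_k/4}]\le1+e^b\sum_{a\in H_k}P_k(a)^{1/4}\le1+\kappa e^{-G/8}\le2.$$

Jensen's inequality gives the second part of (24).

The $\psi_k$ are independent, so $\sum_k\psi_k\le n\log16+zG/2$ except with probability at most $e^{-z}$. Take a union bound over the relations and the failure of (13). With probability at least $1-2^{q^2}e^{-z}$, every $\lambda$ satisfies both (13) and

$$F_{\mathcal B}(\lambda,U)\le n\sum_{i:g_i<G}g_i+n\log(16q)+zG/2.$$

Finally, take the smaller of these two bounds. Since $\min\{c,\sum_ic_i\}\le\sum_i\min\{c,c_i\}$ for nonnegative numbers, (14) follows. ∎
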